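# Competitive Retrieval for Multiple Queries: How Far Beyond Pure Equilibria?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple-queries ranking game, $n$ publishers split their documents' emphasis among $m$ queries, and the ranker rewards emphasis up to a peak $p$. With many queries, pure equilibria are known to exist only up to $p\approx\frac12\cdot\frac nm$. We show how far this threshold moves under randomization and private recommendations, for fixed $n\ge3$, $m\to\infty$ and uniform tie-breaking. For mixed equilibria that give every query a peak document, the constant $\frac12$ becomes $\frac47$: exactly when $7\mid n$, and up to $\frac1{7n}$ otherwise. For correlated equilibria we find the exact constant for every $n\ge3$; it tends to $(1+\sqrt7)/6$. Beyond $\frac47$ and the correlated constant, respectively, every such equilibrium leaves a constant fraction of the queries below any prescribed positive multiple of $n/m$. We also find the best guarantee of coarse correlated equilibria.

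## 1 Introduction

A publisher who wants one document ranked first for several queries must divide its content among them. Nachimovsky, Tennenholtz, Raiber and Kurland [10] modeled this as a game with $n$ publishers, $m$ queries and a retrieval function with a single peak $p$. They showed that for $n<m$, a pure Nash equilibrium exists iff $p\le1/\lceil 2m/n-1\rceil$, and that in such an equilibrium every query has a document that reaches the peak.

Their theorem puts a price on stability. The corpus has enough content to give every query a document with emphasis about $n/m$, but a pure equilibrium delivers only half of that. The reason is that a publisher who knows she is the only contender for a query will withdraw emphasis from it. Almost every query therefore needs two contenders.

We ask whether this loss persists when publishers are uncertain about where they are contested. The uncertainty can come from their own randomization (mixed equilibria) or from private recommendations by the search engine (correlated equilibria). We also consider recommendations that a publisher accepts or rejects before seeing them (coarse correlated equilibria). No documents are added to the corpus, and the ranker remains single peaked.

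Table 1 shows the largest emphasis that an equilibrium can guarantee to every query when the peak is chosen optimally.

**Table 1.** Best guaranteed emphasis in units of $n/m$, for fixed $n\ge3$ and $m\to\infty$.

| Equilibrium | General $n$ | $n=7$ | $n\to\infty$ |
|---|---|---|---|
| Pure [10] | $\frac12$ | 0.500 | $\frac12$ |
| Mixed | between $\mu_n=\frac23-\frac{\lceil4n/7\rceil}{6n}$ and $\frac47$ | 0.571 | $\frac47$ |
| Correlated | $\gamma_n=\frac{n+4+\sqrt{(n-2)(7n-8)}}{6n}$ | 0.603 | $\frac{1+\sqrt7}6$ |
| Coarse correlated | $\beta_n=\frac{n+1+\sqrt{(n-1)(n-2)}}{2n}$ | 0.963 | $1$ |

We make three contributions, all for $n\ge3$:

- We construct exact mixed and correlated equilibria that always give every query a peak document, in games with no pure equilibrium.
- We prove asymptotic impossibility results, which also hold for approximate equilibria. Once $pm/n$ exceeds $\frac47$ (mixed) or $\gamma_n$ (correlated) by a constant, the guarantee collapses to $o(n/m)$.
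- We give asymptotically matching bounds for coarse correlated equilibria.

## 2 Related Work

The closest work is that of Nachimovsky et al. [10], whose game we use and whose analysis concerns pure strategies. Nachimovsky and Tennenholtz [9] observed that this is a Colonel Blotto game and showed that adding at most $n$ static documents restores a pure equilibrium. We follow them in evaluating a corpus by its worst-served query. In other publishers' games, stability has been obtained by redesigning the ranker [6, 12].

Myerson [8] analyzed the multiplayer Blotto game with budgets that hold in expectation. Boix-Adserà, Edelman and Jayanti [3] constructed symmetric mixed equilibria with exact budgets, both without caps and with Boolean bids. Their uncapped equilibria use bids arbitrarily close to zero, so they guarantee nothing to a given query. Hart [5] solved the two-player game with caps and budgets in expectation.

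Correlation is known to matter in single-item auctions. Pavlov [11] showed that it can change the payoffs of all-pay auctions with three or more bidders, and Feldman, Lucier and Nisan [4] separated correlated from coarse correlated equilibria of first-price auctions. We are not aware of earlier work on the thresholds studied here.

Several of our tools are standard in this literature: relaxing budgets to expectations and bounding payoffs by a linear function [3, 5, 8], and arguing from the lowest winning bid [2].

## 3 Game Theoretic Analysis

### 3.1 Game Definition

In the game $G=\langle n,m,p\rangle$, with $0<p\le1$, player $i$ writes a document $d_i\in[0,1]^m$ with $\sum_jd_i^j\le1$. Its score for query $j$ is $f(d_i^j)$. We assume that $f$ is continuous, strictly increasing on $[0,p]$ and non-increasing on $[p,1]$. Ties are broken uniformly, as in [9]. The **share** $u_{ij}$ is the probability that $i$ is ranked first for $j$, and her **utility** is $\sum_ju_{ij}$. Utilities always sum to $m$. Throughout, $n\ge3$.

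It is convenient to rescale. Let $P=mp$. The **level** $x_i^j\in[0,P]$ is defined by
$$f(x_i^j/m)=\max\{f(d_i^j),f(0)\}.$$
Thus $x_i^j=md_i^j$ when $d_i^j\le p$, and always $\sum_jx_i^j\le m$. A higher level means a higher score, and equal positive levels mean equal scores. To *play* level $x$ is to use emphasis $x/m$; playing one's current level never lowers one's score. A *peak* is a level equal to $P$. We write $w_j=\max_ix_i^j$.

A distribution over strategy profiles is an **$\varepsilon$-correlated equilibrium** [1] if no player can gain more than $\varepsilon m$ in expectation by replacing her document with a randomized function of it. It is an **$\varepsilon$-mixed equilibrium** if, in addition, the documents are independent. It is an **$\varepsilon$-coarse correlated equilibrium** [7] if the bound holds for replacements that ignore her document. We omit $\varepsilon$ when it is $0$.

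A distribution is **peak-covering** if, with probability one, $w_j=P$ for all $j$.

The constants $\gamma_n$ and $\beta_n$ are the larger roots of
$$\varphi(y)=6ny^2-(2n+8)y-(n-5)\quad\text{and}\quad\psi(y)=4n^2y^2-4n(n+1)y+5n-1,$$
respectively. Both are below $1$. For $n\ge3$ we have $\varphi(\frac12)=1-\frac n2<0$ and $81\psi(\frac89)=-32n^2+117n-81<0$. In particular, $\beta_n>\frac89$.

### 3.2 Equilibrium Constructions

Let $k=\lfloor1/p\rfloor$, so that a document has at most $k$ peaks. Fix a player and condition on her document. If $N_j$ is the number of her opponents with a peak on query $j$, the **worth** of $j$ to her is
$$\mathbb E\left[\frac{\mathbf 1\{N_j\ge1\}}{N_j+1}\right].$$

**Lemma 3.1.** *Suppose that in a peak-covering distribution, a player's document has peaks on a set $K$ of $k$ queries. If every query in $K$ is worth at least as much as every query outside $K$, then the document is a best response.*

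*Proof.* A level below $P$ earns at most $\Pr[N_j=0]$, and a peak earns $\Pr[N_j=0]$ plus the worth of $j$. So no document earns more than $\sum_j\Pr[N_j=0]$ plus the $k$ largest worths. The given document attains this bound, because $\Pr[N_j=0]=0$ outside $K$. ∎

**Theorem 3.2.** *Let $n\ge3$, $n_1=\lceil4n/7\rceil$ and $n_2=n-n_1$.*

*(a) $G$ has a peak-covering mixed equilibrium if $2m\le n_1k+n_2\lfloor4k/3\rfloor$. This holds whenever $p\le1/\lceil m/(\mu_nn)+1\rceil$.*

*(b) $G$ has a peak-covering correlated equilibrium if $p\le1/\lceil m/(\gamma_nn)\rceil$.*

*Proof.* If $k\ge m$, everyone plays $P$ everywhere. Otherwise, to *deal* peaks to players $1,2,\dots$ means that player $i$ plays $P$ on queries $(i-1)k+1,\dots,ik$ modulo $m$, and $0$ elsewhere.

If $nk\ge2m$, deal peaks to all players. Every query gets $h$ or $h+1$ peaks for some $h\ge2$. A player's own queries are worth at least $1/(h+1)$ and the others at most that, so this is a pure equilibrium. From now on, assume $nk<2m$.

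(a) Call $n_1$ of the players *owners* and the rest *challengers*. Since $n_2\le3n_1/4$, the hypothesis gives $m\le n_1k$. Deal peaks to the owners. Every query gets one or two peaks, and $2m-n_1k$ queries get one. Since
$$n_2k\le2m-n_1k\le n_2\lfloor4k/3\rfloor,$$
these queries can be split into $n_2$ blocks of sizes between $k$ and $4k/3$. Each challenger takes one block, plays $P$ on a uniformly random $k$-subset of it, and plays $0$ elsewhere. A query $j$ with one owner is thus challenged with probability $\alpha_j\ge\frac34$.

To a challenger, every query in her block is worth $\frac12$, the largest possible worth. To an owner, each of her queries is worth $\frac12$ or $\alpha_j/2\ge\frac38$. Every other query is worth $\frac13$ or $\frac12-\alpha_j/6\le\frac38$ to her. Lemma 3.1 applies to all players. The second claim follows from $n_1k+n_2\lfloor4k/3\rfloor\ge2\mu_nn(k-1)$.

(b) Let $\rho=nk/m$, so $\frac12<1/\rho\le\gamma_n$. Deal peaks to all players. Then $(2-\rho)m$ queries have one peak and $(\rho-1)m$ have two. Apply independent uniform permutations to the players and to the queries.

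A player's set $K$ is independent of her position in the deal. Counting player–query pairs, the worths inside and outside $K$ are therefore
$$\frac{\rho-1}{\rho}\qquad\text{and}\qquad\frac{(n-1)(2-\rho)/2+(n-2)(\rho-1)/3}{n-\rho}.$$
The first minus the second is $-\rho\,\varphi(1/\rho)/(6(n-\rho))$. This is nonnegative because $\varphi\le0$ on $[\frac12,\gamma_n]$, so Lemma 3.1 applies. ∎

For example, neither $\langle7,36,\frac19\rangle$ nor $\langle5,18,\frac16\rangle$ has a pure equilibrium, by [10]. The first game has a peak-covering mixed equilibrium: four owners hold nine queries each, and three challengers each attack nine random queries out of twelve. The second has a peak-covering correlated equilibrium, since $\gamma_5=\frac35$.

### 3.3 Impossibility Results

With a higher peak, one might hope to keep every query at some useful level below it. The next theorem rules this out, however modest the level.

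**Theorem 3.3.** *Fix $n\ge3$, $\theta>0$ and $c>0$. There is $\varepsilon>0$ such that for all sufficiently large $m$,*
$$\mathbb E\,|\{j:w_j<c\}|\ge\varepsilon m$$
*holds in*

*(a) every $\varepsilon$-mixed equilibrium, if $p\ge(\frac47+\theta)\frac nm$;*

*(b) every $\varepsilon$-correlated equilibrium, if $p\ge(\gamma_n+\theta)\frac nm$.*

We first show that deviations only need to respect the budget in expectation. A **plan** assigns to each query a finitely supported lottery over $[0,P]$, with means summing to at most $m$. Its **gain** is the sum of the lotteries' expected shares against the opponents' unchanged documents, minus the player's current utility.

**Lemma 3.4.** *In an $\varepsilon$-correlated equilibrium, a plan chosen as a function of the player's document has expected gain at most $\varepsilon m+1$. The same holds for a fixed plan in an $\varepsilon$-coarse correlated equilibrium.*

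*Proof.* The plans supported on the given levels form a polytope: a product of $m$ simplices intersected with one half-space. A vertex has at most $m+1$ positive coordinates, and hence at most one nondegenerate lottery. Write the plan as a convex combination of vertices, which can be done by a finite, measurable procedure. Sample a vertex and replace its nondegenerate lottery, if any, by level $0$. The result is a feasible document, and the replacement costs at most $1$. ∎

In the next two lemmas we consider a sequence of $\varepsilon$-correlated equilibria with $n$ fixed, $m\to\infty$, $\varepsilon\to0$ and $P\ge\frac{12}7$. The peak $P$ need not be bounded. By Lemma 3.4, every plan has expected gain at most $o(m)$.

For $t>0$, let
$$F_i(t)=m-\sum_jx_i^j\,\mathbf 1\{x_i^j\ge t\}$$
be the budget that player $i$ does not spend on levels of at least $t$. A **cut** is a rule that, given her document, chooses levels $y^j\le x_i^j$. It *frees* the budget $S=m-\sum_jy^j$. Its *loss* is the expected sum, over queries, of the decreases in her share.

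**Lemma 3.5.** *If every player $i$ has a cut with loss $o(m)$ that frees at least $F_i(t)/2$, then $\mathbb EF_i(t)=o(m)$ for all $i$. Here $t$ may vary along the sequence.*

*Proof.* Write $F_i=F_i(t)$. For a constant $L\ge1$, call query $j$ *$L$-open* for $i$ if $w_j<L$, $x_i^j<P$ and $u_{ij}<1$. Let $r_i(L)$ be the number of such queries, and let $Z=\min\{P,L\}$.

Playing $Z$ on an $L$-open query raises $i$'s share by at least $1/n$. Indeed, if an opponent is at the peak, then $Z=P$ and her share rises from $0$ to at least $1/n$. Otherwise it rises from at most $\frac12$ to $1$.

Given any cut, consider the plan that follows the cut, except that on each query with $x_i^j<Z$ it plays $Z$ with probability $S/(Lm)$. This respects the budget, so
$$\mathbb E[S\,r_i(L)]\le nLm\,(\text{loss}+o(m)).\tag{1}$$

Take distinct players $i,i'$ and let $L_0=12n$. A query with $w_j<L_0$ and $x_i^j<P$ is $L_0$-open for $i$ unless $u_{ij}=1$, in which case it is $L_0$-open for $i'$. There are at least $m-\frac m{12}-\frac{7m}{12}=\frac m3$ such queries. Hence, in every profile, the event $A_i=\{r_i(L_0)\ge m/6\}$ fails for at most one player. By (1), every cut satisfies
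$$\mathbb E[S\,\mathbf 1_{A_i}]\le72n^2(\text{loss}+o(m)).\tag{2}$$

For the cuts in the hypothesis, (2) and (1) give
$$\mathbb E[F_i\mathbf 1_{A_i}]=o(m),\qquad\mathbb E[F_i\,r_i(L)]=o(m^2).$$
Next, let $M_i$ be the sum of $i$'s levels that are at least $L$. Setting these levels to $0$ is a cut with loss at most $m/L$, so (2) gives
$$\mathbb E[M_i\mathbf 1_{A_i}]\le72n^2m/L+o(m).$$

It remains to bound $F_i$ when $A_i$ fails. In that case $A_h$ holds for every $h\ne i$. Fix $i'\ne i$. The difference $F_i-F_{i'}$ is at most the sum of $w_j$ over the queries with $x_{i'}^j>x_i^j$. Each such query is either $L$-open for $i$, or has a top level of at least $L$ held by another player. Therefore
$$F_i\le F_{i'}+L\,r_i(L)+\sum_{h\ne i}M_h.$$
Multiplying by $F_i\le m$ and using the three estimates above, we get
$$\mathbb E[F_i^2(1-\mathbf 1_{A_i})]\le72n^3m^2/L+o(m^2).$$
Since $L$ is arbitrary, the left side is $o(m^2)$. The Cauchy–Schwarz inequality completes the proof. ∎

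Call a level $t$ **covered** if $\mathbb E|\{j:w_j<t\}|=o(m)$. The key fact is that covering any positive level forces the equilibrium to cover the peak.

**Lemma 3.6.** *Suppose that a constant level $c>0$ is covered. Then $P\le2n$ for large $m$, the level $P$ is covered, and the expected sum of all levels below $P$ is $o(m)$.*

*Proof.* We may assume $c\le1$. Let $t\in[c,P]$ be covered and let $z=\min\{P,9t/5\}$. We claim that $\mathbb EF_i(z)=o(m)$ for all $i$, and that $z$ is covered.

*Step 1: levels below $t$ are negligible.* Setting them to $0$ frees $F_i(t)$ and loses share only where $w_j<t$. By Lemma 3.5, $\mathbb EF_i(t)=o(m)$. Call a query *regular* if $w_j\ge t$ and none of its levels lies in $[t/100,t)$. Player $i$'s levels below $t$ sum to at most $F_i(t)$, so the expected number of irregular queries is $o(m)$.

*Step 2: low winners are rarely contested.* Call a level *low* if it lies in $[t,z)$. Call a regular query *contested* if $w_j<z$ and it has at least two low levels.

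Give each player the plan that keeps her other levels and replaces each low level by $z$ with probability $0.55$, and by $t/100$ otherwise. This lottery has mean below $t$, so the plan respects the budget. Sum the $n$ gains query by query.

- On a contested query, the low players' shares summed to $1$, and each plan now earns at least $0.55$. The total gain is at least $0.1$.
- On any other regular query, a low player either had no share or still wins at level $t/100$. The total gain is nonnegative.
- On an irregular query, the total gain is at least $-1$.

So the expected number of contested queries is $o(m)$.

*Step 3: low levels are negligible.* Cut all low levels to $t/2$ and all levels below $t$ to $0$. This frees at least $F_i(z)/2$, and loses share only on irregular or contested queries. By Lemma 3.5, $\mathbb EF_i(z)=o(m)$. Player $i$ has at most $F_i(z)/c$ low levels, so $z$ is covered. This proves the claim.

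Apply the claim $T$ times starting from $c$, where $T$ is a constant with $(9/5)^Tc>2n$. The last level obtained is $\min\{P,(9/5)^Tc\}$. Since $\sum_jw_j\le nm$, a covered level is at most $2n$ for large $m$. The last level is therefore $P$, and $\mathbb EF_i(P)=o(m)$. ∎

*Proof of Theorem 3.3.* If either part fails, there is a sequence of counterexamples with $m\to\infty$ and $\varepsilon\to0$ in which $c$ is covered. Since $49\varphi(\frac47)=21-9n<0$, we have $\gamma_n>\frac47$. So $P\ge\frac{12}7$ in both parts, and Lemma 3.6 applies.

Let $h_j$ be the number of peaks on query $j$, and note that $\sum_jh_j\le nm/P$. Fix $\eta\in(0,1)$. Call $j$ *clean* if $h_j\ge1$ and none of its levels lies in $[\eta,P)$. By Lemma 3.6, all but $o(m)$ queries are clean in expectation. We will use the inequality
$$\frac1{h+1}\ge\frac{4-h}6\qquad\text{for integers }h\ge0,\tag{3}$$
which is equivalent to $(h-1)(h-2)\ge0$.

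**(a)** Let $a_{ij}=\Pr[x_i^j=P]$ and $\rho_j=\sum_ia_{ij}$, and put
$$\Delta^+=\sum_j(\rho_j-\tfrac74)^+,\qquad\Delta^-=\sum_j(\tfrac74-\rho_j)^+.$$
By the assumption on $p$, there is a constant $\theta'>0$ with
$$\Delta^--\Delta^+\ge\tfrac74m-nm/P\ge\theta'm.\tag{4}$$

Call $j$ *light* if $\rho_j<\frac74$. Choose as its *owner* a player with the largest $a_{ij}$, and denote this probability by $a_j$. The other probabilities are at most $\frac78$ each and sum to at most $\frac74$. On $[0,\frac78]$ we have $1-a\ge8^{-8a/7}$, by concavity of the logarithm. Independence thus gives $\Pr[h_j=0]\ge(1-a_j)/64$, and so
$$\sum_{j\text{ light}}(1-a_j)=o(m).\tag{5}$$

Suppose a player draws a document with peak set $K$, so that $|K|\le7m/12$. Let $J\subseteq K$ consist of the light queries in $K$ that she owns. Her plan is as follows.

- On $K\setminus J$, play $P$.
- On $J$, play $P$ or $\eta$ with probability $\frac12$ each.
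- Outside $K$, play $P$ with probability $\frac{(1-\eta)|J|}{2(m-|K|)}\le\frac7{10}$, and $0$ otherwise.

The plan costs $P|K|-\eta(P-1)|J|/2\le m$. The shares that the players give up outside their peak sets total $o(m)$ in expectation, since $P$ is covered.

By independence, her draw does not affect the opponents' distribution. By (3), a new peak on $j$ earns at least $(4-\rho_j)/6\ge\frac38-(\rho_j-\frac74)^+/6$. Since $m-|K|\ge5m/12$, her new peaks together earn at least
$$(1-\eta)\frac{|J|}2\left(\frac38-\frac{2\Delta^+}{5m}\right).$$

Lowering $j\in J$ to $\eta$ costs at most $\frac12$ if an opponent has a peak there, an event of probability at most $\rho_j-a_j$. Otherwise it costs nothing if $j$ is clean, and at most $1$ if it is not. A light query $j$ belongs to its owner's set $J$ with probability $a_j$. Summing the expected gains of all players therefore gives
$$\sum_{j\text{ light}}a_j\left[(1-\eta)\left(\frac38-\frac{2\Delta^+}{5m}\right)-\frac{\rho_j-a_j}2\right]\le o(m).$$

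The brackets are bounded, so by (5) we may replace $a_j$ by $1$. As $\frac38-\frac{\rho_j-1}2=\frac12(\frac74-\rho_j)$, we obtain
$$\tfrac12\Delta^-\le\tfrac25\Delta^++\tfrac38\eta m+o(m).$$
Hence $\Delta^--\Delta^+\le\frac34\eta m+o(m)$, which contradicts (4) when $\eta<\theta'$.

**(b)** Pass to a subsequence on which $P/n\to y\in[\gamma_n+\theta,2]$. Give every player the plan that, on every query, plays $P$ with probability $\pi=(1-\eta)/P$ and $\eta$ otherwise. Each lottery has mean at most $1$.

Consider a clean query with $h$ peaks. The shares that the $n$ players would separately obtain by playing $P$ sum to $1+\frac{n-h}{h+1}=\frac{n+1}{h+1}$. Those they would obtain by playing $\eta$ sum to $\mathbf 1\{h=1\}\ge2-h$. By (3), the plans together earn at least
$$\pi(n+1)\frac{4-h}6+(1-\pi)(2-h)$$
on this query.

This expression is bounded, linear and decreasing in $h$, and the average of the $h_j$ is at most $n/P$. By Lemma 3.4, the plans earn at most $m+o(m)$ in total. Letting $m\to\infty$ and then $\eta\to0$, and writing $\rho=1/y$, we get
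$$\frac\rho n(n+1)\frac{4-\rho}6+\left(1-\frac\rho n\right)(2-\rho)\le1.$$
After multiplication by $6ny^2$, this reads $\varphi(y)\le0$, contradicting $y>\gamma_n$. ∎

### 3.4 Coarse Correlated Equilibria

In a correlated equilibrium, a publisher who is told to place emphasis where it never wins can move it elsewhere. If she commits before seeing her recommendation, such losing emphasis can be used to guard other publishers' queries. This recovers most of the remaining loss.

**Theorem 3.7.** *Let $n\ge3$.*

*(a) If $\frac{n+1}2\le P\le\beta_nn-\frac{4n^2}m$, then $G$ has a peak-covering coarse correlated equilibrium.*

*(b) For fixed $n$ and $\theta>0$, there is $\varepsilon>0$ such that for all sufficiently large $m$ and all $p$, every $\varepsilon$-coarse correlated equilibrium satisfies $\mathbb E|\{j:w_j<(\beta_n+\theta)n\}|\ge\varepsilon m$.*

*Proof.* **(a)** Define
$$\lambda=\frac{n-1}{2(P-1)}\le1,\qquad\ell(x)=1+\lambda(x-1),\qquad v_j=\max\left\{0,1-\frac{m-j}{\lambda m}\right\}.$$
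On query $j$, player $j$ plays $P$, player $j+1$ plays $v_j$ (player indices modulo $n$), and the others play $0$. Then apply independent uniform permutations to the players and to the queries.

We first check the budget. The $v_j$ are nondecreasing and at most $1$, and $\sum_{j<m}v_j\le\lambda m/2$. So those in one residue class sum to at most $1+\lambda m/(2n)$. A player thus spends at most $m\chi(P)+P+1$, where
$$\chi(P)=\frac Pn+\frac{n-1}{4n(P-1)}.$$
The equation $\psi(\beta_n)=0$ gives $\chi(\beta_nn)=1$, and $\chi'\ge\frac1{2n}$ on $[\frac{n+1}2,\infty)$. Hence $m\chi(P)\le m-2n$. Since $P+1\le2n$, the documents are feasible.

Now fix a player and a query. With probability $1/n$ the peak is assigned to her, and the highest opposing level is then a uniformly chosen $v_j$. Otherwise exactly one opponent has a peak there. Since $\ell\ge0$ and $\ell(v_j)\ge j/m$, a level $x<P$ earns at most
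$$\frac{|\{j:v_j\le x\}|}{nm}\le\frac{\ell(x)}n.$$
The level $P$ earns $\frac{n+1}{2n}=\ell(P)/n$. So any fixed document earns at most $\sum_j\ell(x^j)/n\le m/n$, which by symmetry is her current utility.

**(b)** Suppose instead that $C=(\beta_n+\theta)n$ is covered along a sequence with $m\to\infty$ and $\varepsilon\to0$. Divide all levels by $C$. Now level $1$ is covered, the peak is $P'=P/C\ge1$ for large $m$, and each player has budget $b=1/C$ per query. Put $\rho=nb$. Since $\beta_n>\frac89$, we have $\rho<\frac98$, $b<\frac38$ and $(n-1)b^2<\frac{27}{64}$. Define
$$Z=\min\{P',\tfrac32\},\quad a=\frac b{2Z-b},\quad\kappa=\frac{1-a}b,\quad R=1+\frac{(n-1)b^2}{4(1-b)}.$$
Then $2\le\kappa\le1/b$, $R<\frac32$ and $a/\kappa=\frac{b^2}{2(Z-b)}$.

Give every player the plan that, on each query, plays $Z$ with probability $a$ and otherwise a uniform element of $\{0,b/m,2b/m,\dots,b\}$. Each lottery has mean $b$.

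Consider a query whose two highest levels are $w\ge v$ and whose levels sum to $s\ge w+v$. Let $V$ be the sum of the shares that the players would separately obtain by playing $Z$. A player with level $w$ earns at least $(1-a)(1-v/b)-1/m$ from the uniform part of her lottery. So, if $g$ denotes $1/m$ plus the total gain on this query,
$$g\ge a(V-1)-\kappa v\qquad\text{and}\qquad g\ge-1.$$
We claim that $g\ge\kappa(R-s)$ whenever $w\ge1$.

- If $w<Z$, then $V=n$. Since $Z-b\le2(1-b)$, we get $g\ge\kappa(R-1-v)\ge\kappa(R-s)$.
- If $v<Z\le w$ and $Z=P'$, then $V=\frac{n+1}2$, so $g\ge\kappa\big(Z+\frac{(n-1)b^2}{4(Z-b)}-s\big)$. The parenthesis equals $R-s$ at $Z=1$. It increases with $Z$, because $(n-1)b^2<4(1-b)^2$.
- If $v<Z\le w$ and $Z=\frac32$, then $V\ge1$, so $g\ge-\kappa v\ge\kappa(\frac32-s)$.
- If $v\ge Z$, then $s\ge2$, so $g\ge-1\ge\kappa(\frac32-s)$.

All but $o(m)$ queries have $w\ge1$ in expectation, and on the others the claim fails by at most a constant. The average of $s$ is at most $\rho$, so Lemma 3.4 gives $R\le\rho$. But
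$$R-\rho=\frac{\rho^2\,\psi(1/\rho)}{4n(n-\rho)}>0,$$
since $1/\rho=\beta_n+\theta$. This is a contradiction. ∎

We can now derive Table 1. For a given equilibrium concept, let $W(n,m)$ be the supremum of the numbers $y$ such that, for some peak $p$, some equilibrium has $\min_jw_j\ge yn$ with probability one.

**Corollary 3.8.** *Fix $n\ge3$ and let $m\to\infty$. Then $W\to\gamma_n$ for correlated equilibria and $W\to\beta_n$ for coarse correlated equilibria. For mixed equilibria,*
$$\tfrac47-\tfrac1{7n}\le\mu_n\le\liminf W\le\limsup W\le\tfrac47,$$
*and $W\to\frac47$ when $7\mid n$.*

*Proof.* For the lower bounds, take the largest peaks allowed by Theorems 3.2 and 3.7(a). For the upper bounds, use $w_j\le P$ together with Theorem 3.3 for $c=1$, and Theorem 3.7(b). ∎

## 4 Conclusions

With at least three publishers, uncertainty about where one is contested moves the threshold of the multiple-queries ranking game, but only by a bounded amount. When queries are numerous and publishers may revise their documents after seeing a recommendation, no single-peaked ranker and no recommendation scheme can guarantee more than about $\gamma_n$ times the available emphasis to every query. If publishers commit in advance, the limit is $\beta_n$.

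Two questions remain open. We have not determined the mixed constant when $7\nmid n$, where our bounds differ by at most $\frac1{7n}$. Also, our impossibility results concern guarantees to all or almost all queries, and do not determine the best average emphasis attainable in equilibrium.

## References

[1] R. J. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics* 1, 1974.

[2] M. R. Baye, D. Kovenock and C. G. de Vries. The all-pay auction with complete information. *Economic Theory* 8, 1996.

[3] E. Boix-Adserà, B. L. Edelman and S. Jayanti. The multiplayer Colonel Blotto game. arXiv:2002.05240, 2020.

[4] M. Feldman, B. Lucier and N. Nisan. Correlated and coarse equilibria of single-item auctions. *WINE*, 2016.

[5] S. Hart. Allocation games with caps: from Captain Lotto to all-pay auctions. *International Journal of Game Theory* 45, 2016.

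[6] O. Madmon, I. Pipano, I. Reinman and M. Tennenholtz. The search for stability: learning dynamics of strategic publishers with initial documents. arXiv:2305.16695, 2023.

[7] H. Moulin and J.-P. Vial. Strategically zero-sum games. *International Journal of Game Theory* 7, 1978.

[8] R. B. Myerson. Incentives to cultivate favored minorities under alternative electoral systems. *American Political Science Review* 87, 1993.

[9] H. Nachimovsky and M. Tennenholtz. On the power of strategic corpus enrichment in content creation games. *AAAI*, 2025. arXiv:2412.15878.

[10] H. Nachimovsky, M. Tennenholtz, F. Raiber and O. Kurland. Competitive retrieval: going beyond the single query. arXiv:2404.09253, 2024.

[11] G. Pavlov. Correlated equilibria and communication equilibria in all-pay auctions. *Review of Economic Design*, 2023.

[12] I. Reinman, O. Madmon, M. Tennenholtz and O. Kurland. Stability in competitive search with results diversification. arXiv:2606.10053, 2026.
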